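\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\winit}{w_{\mathrm{init}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inter}{int}

\title{\textbf{Gradient Flow with Commuting Parametrizations:\\ A Short Proof of the Equivalence to Mirror Flow}}
\author{Claude}
\date{Autonomous unpublished manuscript}

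\begin{document}
\maketitle

\begin{abstract}
Li, Wang, Lee and Arora (2022) showed that gradient flow under a commuting, regular parametrization is a mirror flow, for a Legendre function determined by the parametrization and the initial point. Most of their proof controls the domain of a dual potential and the behavior of that potential at the boundary. We give a short proof, from calculus and basic facts on differential equations, in which the potential is finite everywhere and there is no boundary to control. For the theorem as stated this is possible because its domain assumption forces the gradient fields to be complete. When the gradient fields blow up in finite time, we replace them by bounded combinations that still commute, and the same argument applies. On Euclidean space, or any closed submanifold of it, no domain assumption is then needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

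When a loss has many minimizers, the training algorithm decides which one is found. This preference is its \emph{implicit bias}. Suppose that a model $w\in\RR^d$ with loss $L$ is written as $w=G(x)$, and that $x\in\RR^D$ is trained by gradient flow. Then
\[
\dot x=-\partial G(x)^\top\nabla L(w),\qquad \dot w=-\partial G(x)\,\partial G(x)^\top\nabla L(w).
\]
The bias is much easier to describe if the second equation is a \emph{mirror flow}, that is, if $\frac{\diff}{\diff t}\nabla R(w)=-\nabla L(w)$ for a Legendre function $R$ that does not depend on $L$.

The main theorem of \citet[Theorem~4.9]{li2022} says that this happens when the fields $\nabla G_1,\dots,\nabla G_d$ are linearly independent, commute, and satisfy an assumption on the domains of their flows.\footnote{We use the numbering of the arXiv version of that paper.} Their proof composes the flows into a partially defined map $\psi$, finds a potential $Q$ with $\nabla Q=G\circ\psi$, and takes $R$ to be the convex conjugate of $Q$. The labor comes from $\psi$ being only partially defined. One has to show that its domain is convex, that training does not leave it, and that $\nabla Q$ diverges at its boundary.

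We avoid all three tasks by integrating only complete vector fields. Our contributions are these.
\begin{itemize}
\item We prove the theorem under its original hypotheses, together with every property of $Q$ and $R$ asserted in Lemma~4.8 of \citet{li2022} (Theorem~\ref{thm:main}). The starting point is that their domain assumption is equivalent to completeness. Sections~\ref{sec:fields} and~\ref{sec:proof} contain the whole proof.

\item The assumption was meant to admit incomplete examples such as $G(x)=(x_1^3,\dots,x_d^3)$. We cover these by running the same proof on the columns of
\[
\partial G^\top(I+\partial G\,\partial G^\top)^{-1},
\]
which are bounded and still commute (Theorem~\ref{thm:damped}). This covers every parametrization for which the original construction succeeds (Proposition~\ref{prop:sharp}). The obvious alternative, imposing the assumption only on distinct pairs of fields, makes the theorem false (Proposition~\ref{prop:counter}).

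\item In the converse direction we keep the use of Nash's embedding theorem, but obtain commutativity directly from the equality of mixed partial derivatives (Theorem~\ref{thm:converse}).
\end{itemize}

\section{Related work}

\paragraph{Reparametrization and mirror flow.}
The implicit bias of mirror descent was described by \citet{gunasekar2018}. Particular reparametrizations were identified with mirror flows by \citet{woodworth2020}, \citet{amid2020} and \citet{azulay2021}, among others. The general theorem is due to \citet{li2022}, and theirs is the only earlier proof we know. The objects $\psi$, $Q$ and $R=Q^*$ are theirs, as is the use of the integrated loss gradient as a coordinate. Later work quotes the theorem \citep{jacobs2026} or studies weaker conclusions, such as intrinsic Riemannian dynamics \citep{marcotte2025} and time-warped mirror flows \citep{vega2026}.

\paragraph{Convexity along orbits.}
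For complete fields, $Q$ is an analogue of the Kempf--Ness function of an abelian group action. \citet[Proposition~2.1]{biliotti2018} use such functions to give a short proof of convexity along orbits, a result that goes back to \citet{atiyah1982}. Our Lemmas~\ref{lem:flow} and~\ref{lem:potential} are classical. The first is the integration of commuting fields \citep[Chapter~9]{lee2013}. The second combines the easiest cases of the Poincar\'e lemma and of Legendre duality \citep[Theorem~26.5]{rockafellar1970}. We include their proofs to show how little is needed.

\paragraph{Proximal coordinates.}
Our bounded fields amount to using $w+\nabla R(w)$ as a coordinate in place of $\nabla R(w)$. For a given convex $R$ this is the parametrization of \citet{minty1962} and \citet{moreau1965}, and it is closely related to the Lewy--Yuan rotation of gradient graphs \citep[see][]{chen2016}. Here we use it to construct $R$.

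\section{Preliminaries and notations}\label{sec:prelim}

\textbf{Notations.} We write $[d]=\{1,\dots,d\}$ and $e_1,\dots,e_d$ for the standard basis of $\RR^d$. Throughout, $M$ is a smooth embedded submanifold of $\RR^D$, without boundary and with the induced metric.

\subsection{Vector fields}

For a $\cC^1$ map $h:M\to\RR^m$, the rows of the Jacobian $\partial h$ are the gradients $\nabla h_i$, which are tangent to $M$. The derivative of $h$ along a vector field $X$ is $\partial_Xh=\partial h\,X$. The Lie bracket of $\cC^1$ fields is $[X,Y]=\partial_XY-\partial_YX$, and $\partial_{[X,Y]}h=\partial_X\partial_Yh-\partial_Y\partial_Xh$ for $h\in\cC^2$. The fields \emph{commute} if $[X,Y]=0$.

We write $\phi_X^t(x)$ for the maximal solution in $M$ of $\dot y=X(y)$, $y(0)=x$. The field $X$ is \emph{complete} if this solution exists for all $t\in\RR$ and $x\in M$. We use three textbook facts.
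\begin{itemize}
\item A differential equation that is locally Lipschitz in the state and piecewise continuous in time has at most one solution with a given initial value.
\item A solution that stays in a compact subset of $M$ up to a finite time extends beyond it.
\item The flow of a complete $\cC^1$ field is $\cC^1$ in $(t,x)$. For $v_0$ tangent at $x$, the vector $v(t)=\partial\phi^t_X(x)v_0$ solves the variational equation $\dot v=\partial X(\phi_X^t(x))\,v$.
\end{itemize}

\subsection{Parametrizations and gradient flow}

\begin{definition}[Regular and commuting parametrizations]
A $\cC^2$ map $G:M\to\RR^d$ is \emph{regular} if $\partial G$ has rank $d$ everywhere. It is \emph{commuting} if $\nabla G_1,\dots,\nabla G_d$ commute pairwise. We put $K=\partial G\,\partial G^\top$.
\end{definition}

A \emph{time-dependent loss} $L_t$ is a family of $\cC^1$ functions on $\RR^d$ that is piecewise constant in $t$, with finitely many pieces. A \emph{gradient flow} from $\xinit\in M$ is any continuous, piecewise $\cC^1$ solution of $\dot x=-\nabla(L_t\circ G)(x)$, $x(0)=\xinit$, on an interval $[0,T)$ with $T\le\infty$. By the chain rule it satisfies
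\begin{equation}\label{eq:gf}
\dot x=\partial G(x)^\top\dot\mu,\qquad\text{where}\quad \mu(t)=-\int_0^t\nabla L_s(w(s))\,\diff s,\quad w(t)=G(x(t)).
\end{equation}
The \emph{reachable set} $\Omega\subseteq M$ consists of the points visited by gradient flows from $\xinit$, over all time-dependent losses.

The following is Assumption~3.5 of \citet{li2022}.\footnote{They define the flows along $-\nabla G_i$, while the formulas in their Lemmas~4.7 and~4.8 hold for the flows along $+\nabla G_i$. We use the latter sign. The assumption is the same for both.}

\begin{assumption}\label{assump}
Let $\phi_i=\phi_{\nabla G_i}$. For all $x\in M$ and all $i,j\in[d]$:
\begin{enumerate}
\item[(a)] $\|\phi_i^t(x)\|\to\infty$ as $t$ tends to any finite endpoint of its interval of existence;
\item[(b)] for all $s,t\in\RR$, the point $\phi_i^s\circ\phi_j^t(x)$ is defined exactly when $\phi_j^t\circ\phi_i^s(x)$ is.
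\end{enumerate}
\end{assumption}

\subsection{Legendre functions and mirror flow}

\begin{definition}[Legendre function]
A convex function $R:\RR^d\to\RR\cup\{\infty\}$ is \emph{Legendre} if it is differentiable and strictly convex on $\inter(\dom R)\ne\emptyset$, and $\|\nabla R(w_k)\|\to\infty$ whenever interior points $w_k$ converge to a boundary point of $\dom R$.
\end{definition}

A \emph{mirror flow} for $R$ is a curve in $\inter(\dom R)$ with $\nabla R(w(t))=\nabla R(w(0))-\int_0^t\nabla L_s(w(s))\,\diff s$. The \emph{conjugate} of a function $Q$ is $Q^*(w)=\sup_z\{\langle z,w\rangle-Q(z)\}$. As a supremum of affine functions, it is convex and lower semicontinuous.

\section{Commuting parametrizations turn gradient flow into mirror flow}\label{sec:main}

\subsection{Complete commuting fields}\label{sec:fields}

\begin{lemma}\label{lem:complete}
Assumption~\ref{assump} holds if and only if every $\nabla G_i$ is complete.
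\end{lemma}

\begin{proof}
Complete fields satisfy the assumption trivially. Conversely, let $J$ be the interval of existence of $t\mapsto\phi_i^t(x)$, and let $t,t'\in J$. Then $\phi_i^{t'-t}\circ\phi_i^t(x)$ is defined. By (b) with $j=i$, so is $\phi_i^t\circ\phi_i^{t'-t}(x)$, and hence $t'-t\in J$. A nonempty open interval closed under subtraction is $\RR$.
\end{proof}

\begin{lemma}\label{lem:flow}
Let the columns $V_1,\dots,V_d$ of $V:M\to\RR^{D\times d}$ be complete, commuting $\cC^1$ vector fields, and put
\[
\psi(z)=\phi_{V_1}^{z_1}\circ\dots\circ\phi_{V_d}^{z_d}(\xinit),\qquad z\in\RR^d.
\]
Then $\partial\psi(z)=V(\psi(z))$, and this matrix has the same rank as $V(\xinit)$. If $z(t)$ is a piecewise $\cC^1$ path with $z(0)=0$, the only solution of $\dot x=V(x)\dot z$, $x(0)=\xinit$, is $x(t)=\psi(z(t))$.
\end{lemma}

\begin{proof}
Let $y(t)=\phi_{V_i}^t(x)$. The vectors $\partial\phi_{V_i}^t(x)V_j(x)$ and $V_j(y(t))$ agree at $t=0$. Both solve $\dot v=\partial V_i(y(t))v$, the second because $\partial V_j\,V_i=\partial V_i\,V_j$. So they are equal: each diffeomorphism $\phi_{V_i}^t$ carries $V$ to $V$. This gives the claim on the rank. Differentiating $\psi$ in $z_j$ produces $V_j$ at an intermediate point, and the outer flows carry this vector to $V_j(\psi(z))$. The last claim follows from the chain rule and uniqueness.
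\end{proof}

\subsection{The main equivalence}\label{sec:proof}

Since $\psi$ is defined on all of $\RR^d$, we need convex duality only for functions that are finite everywhere.

\begin{lemma}\label{lem:potential}
Let $f:\RR^d\to\RR^d$ be $\cC^1$, with $\partial f$ symmetric and positive definite everywhere. Then $f=\nabla Q$ for a Legendre function $Q:\RR^d\to\RR$. The conjugate $Q^*$ is Legendre, $\inter(\dom Q^*)=f(\RR^d)$, and
\[
\nabla Q^*(f(z))=z,\qquad \nabla^2Q^*(f(z))=\partial f(z)^{-1}.
\]
\end{lemma}

\begin{proof}
Put $Q(z)=\int_0^1\langle z,f(sz)\rangle\,\diff s$. By symmetry of $\partial f$, we have $\nabla Q(z)=\int_0^1\frac{\diff}{\diff s}\big(sf(sz)\big)\,\diff s=f(z)$. So $Q$ is finite and strictly convex, hence Legendre, and $f$ is injective. By the inverse function theorem, $f$ is a diffeomorphism onto an open set $W$. A critical point of a concave function is a maximum, so $Q^*(f(z))=\langle z,f(z)\rangle-Q(z)$. Differentiating gives $\nabla Q^*=f^{-1}$ on $W$, and both formulas follow.

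Clearly $W\subseteq\inter(\dom Q^*)$. Conversely, if $w\in\inter(\dom Q^*)$, choose $\varepsilon>0$ and $C$ with $Q^*(w\pm\varepsilon e_i)\le C$ for all $i$. This says that $Q(z)-\langle z,w\rangle\ge\varepsilon\|z\|_\infty-C$. The left side therefore has a minimizer $z$, and $w=f(z)\in W$.

Thus $W$ is convex, and $Q^*$ is strictly convex on it by the Hessian formula. Finally, if $f(z_k)\to w\notin W$, then $(z_k)$ has no convergent subsequence, so $\|\nabla Q^*(f(z_k))\|=\|z_k\|\to\infty$.
\end{proof}

The next statement comprises Theorem~4.9 and Lemma~4.8 of \citet{li2022}.

\begin{theorem}\label{thm:main}
Let $G:M\to\RR^d$ be commuting and regular and satisfy Assumption~\ref{assump}. Fix $\xinit\in M$ and let $\psi(\mu)=\phi_1^{\mu_1}\circ\dots\circ\phi_d^{\mu_d}(\xinit)$. Then $\psi$ maps $\RR^d$ onto $\Omega$, and $G\circ\psi=\nabla Q$ for a Legendre function $Q$. The conjugate $R=Q^*$ is a Legendre function that depends only on $G$ and $\xinit$, and the following hold.
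\begin{enumerate}
\item[(i)] For every time-dependent loss and every gradient flow $x(t)$ from $\xinit$, the curve $w(t)=G(x(t))$ is a mirror flow for $R$:
\[
\nabla R(w(t))=-\int_0^t\nabla L_s(w(s))\,\diff s.
\]
\item[(ii)] $\inter(\dom R)=G(\Omega)$, and $\nabla^2R(G(x))=K(x)^{-1}$ for all $x\in\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:complete}, Lemma~\ref{lem:flow} applies to $V=\partial G^\top$. So $f=G\circ\psi$ is defined on $\RR^d$, and $\partial f=K(\psi)$ is symmetric and positive definite. Lemma~\ref{lem:potential} gives $Q$ and $R=Q^*$, with no reference to a loss.

By \eqref{eq:gf} and Lemma~\ref{lem:flow}, every gradient flow satisfies $x(t)=\psi(\mu(t))$. Hence $\nabla R(w(t))=\nabla R(f(\mu(t)))=\mu(t)$, which is (i), and $\Omega\subseteq\psi(\RR^d)$. Equality holds because $t\mapsto\psi(tz)$ is a gradient flow for the loss $-\langle z,\cdot\rangle$. Now (ii) is part of Lemma~\ref{lem:potential}.
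\end{proof}

\begin{remark}[Comparison with the original proof]
Two arguments of \citet{li2022} have disappeared. One is the induction showing that the domain of $\psi$ is a box (their Lemma~3.6). The other is the energy estimate, compactness argument and continuation argument showing that $\nabla Q$ diverges at the boundary of the box (the bulk of their Lemma~4.8). The hypothesis of their Lemma~4.7, that $\mu(t)$ stays in the box, no longer needs checking. We also do not invoke the general results they cite: the theorem on commuting local flows, the Poincar\'e lemma for simply connected domains, the duality theory of Legendre functions, and the theorem of \citet{crouzeix1977}. Note that uniqueness was applied to \eqref{eq:gf} with $\mu$ regarded as a given function of time, so $\nabla L_t$ need only be continuous.
\end{remark}

\subsection{Gradient fields that blow up}\label{sec:blowup}

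\citet{li2022} introduced Assumption~\ref{assump} in order to relax completeness, and Lemma~\ref{lem:complete} shows that it does not. One might therefore suppose that (b) should be required only for $i\ne j$. In fact the theorem fails without the case $i=j$.

\begin{proposition}\label{prop:counter}
There are a surface $M\subset\RR^4$, a point $\xinit\in M$ and a smooth, commuting, regular $G:M\to\RR^2$ with the following properties. Assumption~\ref{assump}(a) holds, and Assumption~\ref{assump}(b) holds for $i\neq j$. Yet there is no Legendre function for which $G$ maps all gradient flows from $\xinit$ to mirror flows.
\end{proposition}

The example is explicit and is given in Appendix~\ref{app}. To admit blow-up, we keep the proof above and change the fields. The \emph{damped fields} of $G$ are the columns $V_1,\dots,V_d$ of
\[
V=\partial G^\top(I+K)^{-1}.
\]

\begin{lemma}\label{lem:damped}
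If $G$ is commuting, then its damped fields commute. If $M$ is closed in $\RR^D$, they are complete.
\end{lemma}

\begin{proof}
Write $V_j=\partial G^\top a_j$ with $a_j=(I+K)^{-1}e_j$. Since the $\nabla G_k$ commute, the product rule gives $[V_i,V_j]=\partial G^\top c$, where $c=\partial_{V_i}a_j-\partial_{V_j}a_i$. Also $\partial_{V_j}G=Ka_j=e_j-a_j$. Therefore
\[
Kc=\partial_{[V_i,V_j]}G=\partial_{V_i}(e_j-a_j)-\partial_{V_j}(e_i-a_i)=-c,
\]
and $c=0$ because $K$ is positive semidefinite.

The singular values of $V$ have the form $\sigma/(1+\sigma^2)\le\frac12$. In finite time an integral curve thus stays in a closed ball, whose intersection with a closed $M$ is compact.
\end{proof}

\begin{theorem}\label{thm:damped}
Let $G:M\to\RR^d$ be commuting, and let $\partial G(\xinit)$ have rank $d$. Suppose that $M$ is closed in $\RR^D$ or, more generally, that the damped fields are complete. Then there is a Legendre function $R$, depending only on $G$ and $\xinit$, that satisfies (i) and (ii) of Theorem~\ref{thm:main}.
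\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:damped}]
Apply Lemma~\ref{lem:flow} to the damped fields, and put $f=G\circ\psi$ and $\winit=G(\xinit)$. By the claim on the rank, $K$ is positive definite along $\psi$. So $\partial f=K(I+K)^{-1}$ is symmetric and positive definite. Lemma~\ref{lem:potential} gives a lower semicontinuous Legendre function $S$ with $\inter(\dom S)=f(\RR^d)=:W$, $\nabla S(f(z))=z$ and $\nabla^2S(f(z))=I+K(\psi(z))^{-1}$. Define
\[
R(w)=S(w)-\tfrac12\|w-\winit\|^2 .
\]
Then $\nabla^2R(f(z))=K(\psi(z))^{-1}$, so $R$ is strictly convex on $W$. Its gradient diverges at boundary points because that of $S$ does. For $w\in\dom S$ and $0\le\tau<1$, the point $w_\tau=\winit+\tau(w-\winit)$ lies in $W$, and $S(w_\tau)\to S(w)$ as $\tau\to1$ by convexity and lower semicontinuity. Thus $R$ is convex on its whole domain, as the limit of the convex functions $w\mapsto R(w_\tau)$. Hence $R$ is Legendre.

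Given a gradient flow, put $z(t)=\mu(t)+w(t)-\winit$. By \eqref{eq:gf}, $\dot z=(I+K(x))\dot\mu$, and so $\dot x=V(x)\dot z$. Lemma~\ref{lem:flow} gives $x(t)=\psi(z(t))$. Therefore
\[
\nabla R(w(t))=z(t)-(w(t)-\winit)=\mu(t),
\]
which is (i), and $\Omega\subseteq\psi(\RR^d)$.

For (ii) it remains to reach every point of $\psi(\RR^d)$. The map $m=\nabla R\circ f$ is injective with Jacobian $(I+K)^{-1}$, so it is a diffeomorphism onto a connected open set $U$, and $m(0)=0$. The map $\chi=\psi\circ m^{-1}$ satisfies $\partial\chi=\partial G(\chi)^\top$. Any point of $U$ is joined to $0$ by a polygonal path $\mu(t)$ in $U$, and $\chi(\mu(t))$ is a gradient flow for the loss $-\langle\dot\mu(t),\cdot\rangle$.
\end{proof}

In particular, every commuting $G:\RR^D\to\RR^d$ induces a mirror flow from every point where $\partial G$ has rank $d$. This includes $G(x)=(x_1^3,\dots,x_d^3)$ and the diagonal networks $G_i(u,v)=u_i^k-v_i^k$ of any depth $k$.

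Nothing is lost by assuming that the damped fields are complete. They are complete whenever the map and the potential that \citet{li2022} set out to construct exist at every initial point. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:sharp}
Suppose that for each $x\in M$ there are a Legendre function $Q$ with $0\in U=\inter(\dom Q)$ and a $\cC^1$ map $\chi:U\to M$ such that $\chi(0)=x$, $\partial\chi=\partial G(\chi)^\top$ and $\nabla Q=G\circ\chi$. Then the damped fields of $G$ are complete.
\end{proposition}

\section{Mirror flows come from commuting parametrizations}\label{sec:converse}

\citet[Theorem~5.1]{li2022} also prove a converse. It rests on Nash's theorem that every smooth Riemannian manifold has a smooth isometric embedding in some $\RR^D$ \citep{nash1956,gunther1991}. We do not remove this dependence, but we shorten the deduction. They derive commutativity from their necessary condition on iterated Lie brackets. We use instead the fact, familiar in information geometry \citep{amari2000}, that the gradients of the primal coordinates are the coordinate fields of the dual ones.

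\begin{lemma}\label{lem:chart}
Let $U\subseteq\RR^d$ be open, let $\Psi:U\to\RR^D$ be a smooth embedding, and let $f:U\to\RR^d$ satisfy $\partial f=\partial\Psi^\top\partial\Psi$. On $M=\Psi(U)$ define $G=f\circ\Psi^{-1}$. Then $\partial G(\Psi)^\top=\partial\Psi$. In particular $G$ is regular and commuting, and the integral curves of $\nabla G_i$ are $t\mapsto\Psi(p+te_i)$.
\end{lemma}

\begin{proof}
The columns of $\partial G(\Psi)^\top-\partial\Psi$ are tangent to $M$. They are also normal to $M$, since $\partial G(\Psi)\,\partial\Psi=\partial f=\partial\Psi^\top\partial\Psi$. So they vanish, and $[\nabla G_i,\nabla G_j]\circ\Psi=\partial_i\partial_j\Psi-\partial_j\partial_i\Psi=0$.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $R$ be a Legendre function that is smooth, with positive definite Hessian,\footnote{Positive definiteness is used by \citet{li2022} as well, when they treat $\nabla^2R$ as a metric.} on $W=\inter(\dom R)$. There are a submanifold $M$ of some $\RR^D$, an open set $N\supseteq M$ and a smooth regular $G:N\to\RR^d$ with the following properties. The restriction $G|_M$ is a commuting, regular bijection onto $W$, and $\partial G=\partial(G|_M)$ on $M$. Every mirror flow for $R$ is the image under $G$ of a gradient flow for the same loss that stays in $M$. If $\nabla R$ is surjective, the fields $\nabla G_i$ are complete on $M$.
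\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $F$ embed $(W,\nabla^2R)$ isometrically in $\RR^D$, so that $\partial F^\top\partial F=\nabla^2R$. On $U=\nabla R(W)$ put $f=(\nabla R)^{-1}$ and $\Psi=F\circ f$. Then $\partial\Psi^\top\partial\Psi=\partial f^\top\,\nabla^2R(f)\,\partial f=\partial f$. Lemma~\ref{lem:chart} gives $M$ and $G|_M$, with complete fields if $U=\RR^d$.

Extend $G$ by composing it with the normal projection $N\to M$ of a tubular neighborhood \citep[Chapter~6]{lee2013}. This projection is a smooth submersion, and its differential at a point of $M$ is the orthogonal projection onto the tangent space. So $G$ is regular on $N$, and its gradients on $M$ are unchanged.

For a mirror flow $w(t)$, put $x(t)=\Psi(\nabla R(w(t)))$. Then $G(x)=w$, and $\dot x=-\partial G(x)^\top\nabla L_t(w)$ by Lemma~\ref{lem:chart}.
\end{proof}

\section{Conclusion}

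The passage from commuting gradient flow to mirror flow needs two elementary facts. Complete commuting fields integrate to a map defined on all of $\RR^d$, and a finite potential with positive definite Hessian has a Legendre conjugate. Under the original hypotheses these apply to the gradient fields themselves. When the gradient fields blow up, they apply to the damped fields, and the only change in the potential $R$ is the subtraction of a quadratic.

\begin{thebibliography}{99}

\bibitem[Amari and Nagaoka(2000)]{amari2000}
\textsc{Amari, S.} and \textsc{Nagaoka, H.} (2000).
\textit{Methods of Information Geometry}. American Mathematical Society.

\bibitem[Amid and Warmuth(2020)]{amid2020}
\textsc{Amid, E.} and \textsc{Warmuth, M.~K.} (2020).
Reparameterizing mirror descent as gradient descent.
\textit{Advances in Neural Information Processing Systems} \textbf{33} 8430--8439.

\bibitem[Atiyah(1982)]{atiyah1982}
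\textsc{Atiyah, M.~F.} (1982).
Convexity and commuting Hamiltonians.
\textit{Bulletin of the London Mathematical Society} \textbf{14} 1--15.

\bibitem[Azulay et~al.(2021)]{azulay2021}
\textsc{Azulay, S.}, \textsc{Moroshko, E.}, \textsc{Nacson, M.~S.}, \textsc{Woodworth, B.}, \textsc{Srebro, N.}, \textsc{Globerson, A.} and \textsc{Soudry, D.} (2021).
On the implicit bias of initialization shape: Beyond infinitesimal mirror descent.
In \textit{International Conference on Machine Learning}.

\bibitem[Biliotti and Ghigi(2018)]{biliotti2018}
\textsc{Biliotti, L.} and \textsc{Ghigi, A.} (2018).
Remarks on the abelian convexity theorem. arXiv:1801.01778.

\bibitem[Chen and Warren(2016)]{chen2016}
\textsc{Chen, J.} and \textsc{Warren, M.} (2016).
On the regularity of Hamiltonian stationary Lagrangian manifolds. arXiv:1611.02641.

\bibitem[Crouzeix(1977)]{crouzeix1977}
\textsc{Crouzeix, J.-P.} (1977).
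A relationship between the second derivatives of a convex function and of its conjugate.
\textit{Mathematical Programming} \textbf{13} 364--365.

\bibitem[Gunasekar et~al.(2018)]{gunasekar2018}
\textsc{Gunasekar, S.}, \textsc{Lee, J.}, \textsc{Soudry, D.} and \textsc{Srebro, N.} (2018).
Characterizing implicit bias in terms of optimization geometry.
In \textit{International Conference on Machine Learning}.

\bibitem[G\"unther(1991)]{gunther1991}
\textsc{G\"unther, M.} (1991).
Isometric embeddings of Riemannian manifolds.
In \textit{Proceedings of the International Congress of Mathematicians (Kyoto, 1990)}.

\bibitem[Jacobs et~al.(2026)]{jacobs2026}
\textsc{Jacobs, T.}, \textsc{Zhou, C.} and \textsc{Burkholz, R.} (2026).
Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064.

\bibitem[Lee(2013)]{lee2013}
\textsc{Lee, J.~M.} (2013).
\textit{Introduction to Smooth Manifolds}, 2nd ed. Springer.

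\bibitem[Li et~al.(2022)]{li2022}
\textsc{Li, Z.}, \textsc{Wang, T.}, \textsc{Lee, J.~D.} and \textsc{Arora, S.} (2022).
Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. arXiv:2207.04036.

\bibitem[Marcotte et~al.(2025)]{marcotte2025}
\textsc{Marcotte, S.}, \textsc{Peyr\'e, G.} and \textsc{Gribonval, R.} (2025).
Intrinsic training dynamics of deep neural networks. arXiv:2508.07370.

\bibitem[Minty(1962)]{minty1962}
\textsc{Minty, G.~J.} (1962).
Monotone (nonlinear) operators in Hilbert space.
\textit{Duke Mathematical Journal} \textbf{29} 341--346.

\bibitem[Moreau(1965)]{moreau1965}
\textsc{Moreau, J.-J.} (1965).
Proximit\'e et dualit\'e dans un espace hilbertien.
\textit{Bulletin de la Soci\'et\'e Math\'ematique de France} \textbf{93} 273--299.

\bibitem[Nash(1956)]{nash1956}
\textsc{Nash, J.} (1956).
The imbedding problem for Riemannian manifolds.
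\textit{Annals of Mathematics} \textbf{63} 20--63.

\bibitem[Rockafellar(1970)]{rockafellar1970}
\textsc{Rockafellar, R.~T.} (1970).
\textit{Convex Analysis}. Princeton University Press.

\bibitem[Vega et~al.(2026)]{vega2026}
\textsc{Vega, C.}, \textsc{Molinari, C.}, \textsc{Rosasco, L.} and \textsc{Villa, S.} (2026).
Optimization by reparametrization: Time-warped mirror flows with singular geometry. arXiv:2610.07040.

\bibitem[Woodworth et~al.(2020)]{woodworth2020}
\textsc{Woodworth, B.}, \textsc{Gunasekar, S.}, \textsc{Lee, J.~D.}, \textsc{Moroshko, E.}, \textsc{Savarese, P.}, \textsc{Golan, I.}, \textsc{Soudry, D.} and \textsc{Srebro, N.} (2020).
Kernel and rich regimes in overparametrized models.
In \textit{Conference on Learning Theory}.

\end{thebibliography}

\appendix

\section{Proofs deferred from Section~\ref{sec:blowup}}\label{app}

These two propositions concern the scope of the hypotheses. None of the theorems depends on them.

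\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For $(a,b)$ in the quadrant $U=(0,\infty)^2$, put $\theta=\frac{\sqrt3}{2}\log(a/b)$ and
\[
Q(a,b)=\frac{a^3}{b}+\frac{b^3}{a},\qquad
\Psi(a,b)=e^{\mathrm{i}\theta}\Big(\sqrt{2a^3/b},\ \sqrt{2b^3/a}\Big)\in\mathbb{C}^2=\RR^4 .
\]
The moduli of the two components determine $(a,b)$ smoothly, so $\Psi$ is an embedding. Write $q=a^3/b$, $\alpha=\diff a/a$ and $\beta=\diff b/b$. The first component pulls the Euclidean metric back to
\[
\big(\diff\sqrt{2q}\big)^2+2q\,\diff\theta^2
=\tfrac q2(3\alpha-\beta)^2+\tfrac{3q}2(\alpha-\beta)^2
=q\,(6\alpha^2-6\alpha\beta+2\beta^2),
\]
which is the Hessian form of $q$. The same holds for the second component with $a$ and $b$ exchanged. Hence $\partial\Psi^\top\partial\Psi=\nabla^2Q$. By Lemma~\ref{lem:chart}, $G=\nabla Q\circ\Psi^{-1}$ is regular and commuting on $M=\Psi(U)$, and its flows are the coordinate translations of $U$.

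A flow line ends only when one coordinate tends to $0$ with the other fixed, and then $\|\Psi\|^2=2Q\to\infty$. This is Assumption~\ref{assump}(a). At $\Psi(a,b)$, each of $\phi_1^s\circ\phi_2^t$ and $\phi_2^t\circ\phi_1^s$ is defined exactly when $a+s>0$ and $b+t>0$. This is (b) for $i\ne j$.

Let $p_0=(1,1)$ and $\xinit=\Psi(p_0)$. Suppose that $G$ maps all gradient flows from $\xinit$ to mirror flows for a Legendre function $R$. For $p\in U$, the curve $\Psi(p_0+t(p-p_0))$, $0\le t\le1$, is a gradient flow for the loss $-\langle p-p_0,\cdot\rangle$, and it can be continued for all time with the zero loss. Hence, for a constant vector $c$,
\[
\nabla Q(p)\in\inter(\dom R)\quad\text{and}\quad\nabla R(\nabla Q(p))=p+c\qquad\text{for all }p\in U.
\]
For every $r>0$ we have $\nabla Q(r,r)=(2r,2r)$ and
\[
\nabla Q(r\tau^3,r\tau^2)=r\,(3\tau^4-1,\ 3\tau-\tau^5)\longrightarrow(-r,0)\qquad\text{as }\tau\downarrow0.
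\]
So the closure of $\dom R$ contains $(2r,2r)$, $(-r,0)$ and, by symmetry, $(0,-r)$. By convexity $\dom R=\RR^2$, and $R$ is continuous. Now take the inequality
\[
R(w)\ge R(\nabla Q(p))+\langle p+c,\ w-\nabla Q(p)\rangle
\]
at $p=(r\tau^3,r\tau^2)$ and let $\tau\downarrow0$. It shows that $(-r,0)$ minimizes $R-\langle c,\cdot\rangle$ for every $r>0$. This contradicts strict convexity.
\end{proof}

In this example $\Psi(\tau,\tau)\to0\notin M$ as $\tau\downarrow0$. The boundary argument of \citet{li2022} takes a limit point of a bounded sequence in $M$ to lie in $M$, and that is the step which would fail here. Under Assumption~\ref{assump} as stated the boundary is empty, so their theorem is unaffected.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Fix $x\in M$, and define $H(\mu)=\mu+\nabla Q(\mu)$ on $U$. Its Jacobian $I+K(\chi)$ is invertible, and $\|H(\mu)-H(\nu)\|\ge\|\mu-\nu\|$ because $\nabla Q$ is monotone. So $H$ is a diffeomorphism onto an open set.

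This set is also closed. Indeed, if $H(\mu_k)$ converges, then so do $\mu_k$ and $\nabla Q(\mu_k)$, and the limit of $\mu_k$ lies in $U$ because $Q$ is Legendre. Hence $H(U)=\RR^d$.

The Jacobian of $\chi\circ H^{-1}$ is $\partial G^\top(I+K)^{-1}=V$. Therefore $t\mapsto\chi(H^{-1}(H(0)+te_j))$ is an integral curve of $V_j$ through $x$, defined for all $t\in\RR$.
\end{proof}

\end{document}
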